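# Ward's Method in Fixed Dimension: The Approximation Exponent Tends to $\log_2(3/2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Ward's method builds a hierarchy of clusterings by repeatedly performing the merge that least increases the $k$-means cost. Großwendt, Röglin and Schmidt asked whether it is a constant-factor approximation in constant dimension. We show that it is not, and we determine the smallest exponent of $k$ that bounds its ratio in all fixed dimensions. In $\mathbb R^d$ the ratio is $O_d(k^{\alpha})$ with $\alpha=\log_2(3/2)\approx0.585$, and every smaller exponent fails in some fixed dimension. More precisely, the worst-case exponent in $\mathbb R^d$ is $\alpha-e^{-\Theta(d)}$. The ratio is already $\Omega(k^{0.39})$ in $\mathbb R^{12}$. If the method is stopped at $k+\ell$ clusters and compared with the best $k$ clusters, the same upper and lower bounds hold with $k/(\ell+1)$ in place of $k$, for all $\ell\le k/16$. The upper bound requires no separation or balance assumption.

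## 1 INTRODUCTION

**Ward's Method and Hierarchical $k$-Means.** The method of Ward (1963) is a standard tool for hierarchical clustering. One run produces a clustering of every size, so it is natural to compare each level with the optimal $k$-means solution of that size. Nestedness itself costs only a constant factor, for $k$-center (Dasgupta and Long, 2005) as well as for $k$-means (Lin et al., 2010). The question is how much more is lost by merging greedily.

**Guarantees for Agglomerative Methods.** For complete linkage with the radius or diameter objective, fixing the dimension removes the dependence on $k$. Ackermann et al. (2014) proved a ratio of $O_d(\log k)$, which Großwendt and Röglin (2017) improved to $O_d(1)$. In general metric spaces the ratio is polynomial in $k$ (Arutyunova et al., 2024; Dasgupta and Laber, 2024).

The closest work on Ward's method is Großwendt et al. (2019). They proved a 2-approximation for well-separated data, a constant ratio on the line, and a lower bound of $\Omega((3/2)^d)$ with $k=2^d$.

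**The Gap in Fixed Dimension.** That lower bound uses a new coordinate for each round of merges, so it gives only a constant when $d$ is fixed. Großwendt et al. (2019, Section 6) ask whether the ratio is bounded in this case. To our knowledge, no upper bound depending only on $k$ and $d$ has been published for any $d\ge2$.

**Contributions.** We prove an upper bound whose exponent is strictly below $\alpha=\log_2(3/2)$ in every dimension (Theorem 1). We also construct inputs whose exponent approaches $\alpha$ exponentially fast in $d$ (Theorem 2). Table 1 summarizes the results.

*Table 1: Worst-case ratio of Ward's method. Here $c,c'>0$ are absolute constants.*

| Setting | Lower bound | Upper bound | Source |
|---|---|---|---|
| $d=1$ | | $O(1)$ | Großwendt et al. (2019) |
| $d=\log_2k$ | $\Omega(k^\alpha)$ | | Großwendt et al. (2019) |
| **Fixed $d$** | $\Omega_d\big(k^{\alpha-c'(2/3)^{d/2}}\big)$ | $O_d\big(k^{\alpha-c16^{-d}}\big)$ | Theorems 1 and 2 |
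| **Fixed $d\ge12$** | $\Omega(k^{0.39})$ | as above | Theorem 2 |

**Setting.** The input is a finite set $X\subset\mathbb R^d$ with weights $w_x>0$. A cluster $A\subseteq X$ has weight $w_A$, centroid $\mu_A$ and cost $\sum_{x\in A}w_x\|x-\mu_A\|^2$. Merging $A$ and $B$ increases the total cost by
$$\Delta(A,B)=\frac{w_Aw_B}{w_A+w_B}\|\mu_A-\mu_B\|^2 .$$
Ward's method starts from singletons and always merges a pair minimizing $\Delta$, breaking ties arbitrarily. Let $W_m$ be its total cost when $m$ clusters remain, with $W_m=0$ for $m\ge|X|$. The benchmark is
$$\mathrm{OPT}_k=\min_{|C|\le k}\sum_{x\in X}w_x\operatorname{dist}(x,C)^2 .$$

**Paper Organization.** Section 2 collects basic properties of the hierarchy. Section 3 states the results and sketches their proofs, and Section 4 concludes. Appendix A contains the full proofs.

**Notation.** We write $a\lesssim b$ if $a$ is at most a constant times $b$. Unless stated otherwise, constants depend only on $d$ and on the fixed parameters of the statement being proved. The closed ball with center $z$ and radius $r$ is $\mathbb B(z,r)$, and $\operatorname{dist}(x,\emptyset)=\infty$. We put $p_0=\log_32$, so that $\alpha=1/p_0-1$.

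## 2 PRELIMINARIES

**Fact 1** (Lance and Williams, 1967). *For disjoint clusters $A,B,K$,*
$$\Delta(A\cup B,K)=\frac{(w_A+w_K)\Delta(A,K)+(w_B+w_K)\Delta(B,K)-w_K\Delta(A,B)}{w_A+w_B+w_K}.$$

If $(A,B)$ is a cheapest pair, it follows that $\Delta(A\cup B,K)\ge\min\{\Delta(A,K),\Delta(B,K)\}$. Hence the costs of successive merges are nondecreasing.

**Heights.** For $t>0$, let $\mathcal P_t$ be the partition reached after all merges of cost at most $t$, and let $m(t)=|\mathcal P_t|$. Summing the merge costs gives
$$W_m=\int_0^\infty (m(t)-m)_+\,dt. \tag{1}$$

**Radii and Packing.** Give $A\in\mathcal P_t$ the radius $\rho_t(A)=\sqrt{t/w_A}$, in the spirit of Mettu and Plaxton (2003). We write $\rho_A$ when $t$ is clear. Distinct $A,B\in\mathcal P_t$ have $\Delta(A,B)>t$, that is,
$$\|\mu_A-\mu_B\|^2>\rho_A^2+\rho_B^2. \tag{2}$$
The balls $\mathbb B(\mu_A,\rho_A/2)$ are therefore disjoint. Comparing volumes gives, for all $z$ and $R$,
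$$\sum\big\{\rho_A^d:\ A\in\mathcal P_t,\ \|\mu_A-z\|\le R,\ \rho_A\le R\big\}\le(3R)^d. \tag{3}$$
Bateni et al. (2025) use packing properties of Ward's linkage to design parallel algorithms.

Translating the input and rescaling lengths or weights does not change the run. When studying one cluster $A\in\mathcal P_t$, we may thus *normalize* to $t=w_A=1$ and $\mu_A=0$.

## 3 THE EXPONENT OF WARD'S METHOD

### 3.1 Why $\log_2(3/2)$?

The following picture motivates the proofs. Suppose a set $Z$ of very heavy points lies among light clusters. A light cluster $B$ can join a heavy point at cost at most $P(B)=w_B\operatorname{dist}(\mu_B,Z)^2$. Two light clusters therefore merge only if this costs no more than either of their values of $P$.

In the worst geometry, the merged cluster inherits both values plus the merge cost. Then $P$ triples while the number of light clusters halves. After $\log_2k$ such rounds, the total has grown by $k^\alpha$.

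An upper bound must show that nothing grows faster. It must also handle general inputs, in which heavy clusters move and merge with one another.

### 3.2 Obstructed Merge Trees

A *merge tree* is a finite rooted tree in which each node $B$ has a weight $w_B>0$ and a centroid $\mu_B\in\mathbb R^d$. Each internal node has two children $B_1,B_2$. Its weight is the sum of theirs, its centroid is their weighted mean, and its height is $h(B)=\Delta(B_1,B_2)$. Heights must be positive and nondecreasing toward the root.

For a finite nonempty $Z\subset\mathbb R^d$, put $P(B)=w_B\operatorname{dist}(\mu_B,Z)^2$. The tree is *obstructed by $Z$* if $h(B)\le\min\{P(B_1),P(B_2)\}$ at every internal node.

**Lemma 1** (Tree inequality). *There is an absolute constant $c_1>0$ such that, with $p=p_0+c_116^{-d}<1$, every obstructed merge tree in $\mathbb R^d$ satisfies*
$$P(\mathrm{root})^p\lesssim\sum_{B\ \mathrm{leaf}}P(B)^p .$$

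From now on $p$ denotes this exponent.

### 3.3 The Shape of Ward Clusters

The next two lemmas say that most of the weight of a cluster lies within a constant multiple of its radius, and that two clusters cannot concentrate at the same place.

**Lemma 2** (Concentration). *There is $M=M(d)\ge1$ such that, for all $A\in\mathcal P_t$ and $E\subseteq A$,*
$$\sum_{x\in E}w_x\|x-\mu_A\|\le M\,w_E^{1/3}w_A^{2/3}\rho_A .$$

**Lemma 3** (No shared concentration point). *For each $\theta\in(0,1)$ there is $r_\theta>0$, depending only on $\theta$ and $d$, with the following property. If distinct $A,A'\in\mathcal P_t$ have weights at most $w$, then no ball of radius $r_\theta\sqrt{t/w}$ contains weight at least $\theta w$ from each of them.*

### 3.4 Counting Clusters Against the Optimum

For $\zeta\in(0,1)$, call $A\in\mathcal P_t$ *$\zeta$-far* from a set $Z$ if
$$\{x\in A:\ \|x-\mu_A\|\le\rho_A/\zeta,\ \ \operatorname{dist}(x,Z)\ge\zeta\rho_A\} \tag{4}$$
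has weight at least $\zeta w_A$. Call $A$ *$\eta$-exposed* if it is $\eta$-far from
$$Z_\eta(A)=\{\mu_K:\ K\in\mathcal P_t,\ \rho_K\le\eta\rho_A\},$$
the set of centroids of much heavier clusters. Both properties persist when the parameter decreases.

Fix an optimal center set $C$. Let $u_\zeta(t)$ be the number of clusters of $\mathcal P_t$ that are $\zeta$-far from $C$.

**Lemma 4** (Charging). *For every $\zeta\in(0,1)$, $\ \int_0^\infty u_\zeta(t)\,dt\lesssim\mathrm{OPT}_k$.*

**Lemma 5** (Counting).

*(a) There are $D\ge1$ and $\zeta$, depending only on $d$, such that $m(t)\le Dk+u_\zeta(t)$ for all $t$.*

*(b) For every $\eta\in(0,1)$ there is $\zeta=\zeta(d,\eta)$ such that $\mathcal P_t$ has at most $k+u_\zeta(t)$ clusters that are $\eta$-exposed.*

The coefficient of $k$ in (b) is exactly one, which lets us compare solutions of equal size. The clusters that (b) does not count must have used many recent merges.

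**Lemma 6** (Dichotomy). *There is $c_d>0$ such that for every $\delta\in(0,1)$ some $\eta=\eta(d,\delta)\in(0,1)$ has the following property. Every $A\in\mathcal P_t$ is $\eta$-exposed or is a union of at least $c_d\delta^{-p}$ clusters of $\mathcal P_{\delta t}$.*

### 3.5 Upper and Lower Bounds

**Theorem 1** (Upper bound). *There are an absolute constant $c>0$ and constants $\Gamma_d$ such that, for every weighted input in $\mathbb R^d$ and all integers $0\le\ell<k$,*
$$W_{k+\ell}\le\Gamma_d\Big(\frac{k}{\ell+1}\Big)^{\alpha-c16^{-d}}\mathrm{OPT}_k .$$

**Theorem 2** (Lower bound). *There are exponents $a_d\ge0.39$, for $d\ge12$, with $\alpha-a_d=O((2/3)^{d/2})$, such that the following holds. For every $k\ge4$, some unweighted input in $\mathbb R^d$ has $\mathrm{OPT}_k>0$ and, under every tie-breaking rule,*
$$W_{k+\ell}\gtrsim\Big(\frac{k}{\ell+1}\Big)^{a_d}\mathrm{OPT}_k\qquad\text{for all }0\le\ell\le k/16 .$$

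**Interpretation.** Let $R_d(k)$ be the supremum of $W_k/\mathrm{OPT}_k$ over inputs in $\mathbb R^d$, and let $\alpha_d=\limsup_k\log R_d(k)/\log k$. The theorems give
$$c\,16^{-d}\le\log_2(3/2)-\alpha_d\le c'(2/3)^{d/2}.$$
Thus $\log_2(3/2)$ is the limit of the fixed-dimension exponents, and none of them attains it. Theorem 1 also shows that the loss is removed by a few extra clusters. For $\epsilon\in(0,1)$, stopping at $\lceil(1+\epsilon)k\rceil$ clusters costs $O_d(\epsilon^{-\alpha})\,\mathrm{OPT}_k$.

### 3.6 Proof Sketches

**Proof Sketch of Lemma 1.** We replace the squared distance to $Z$ by a regularized version. The resulting potential essentially obeys $S\le S_1+S_2+\min\{S_1,S_2\}$, which makes $S^{p_0}$ subadditive. The same recursion appears for diameters in the analysis of complete linkage (Arutyunova et al., 2024; Dasgupta and Laber, 2024). Near-equality on $d+2$ consecutive levels would produce $d+1$ nearly orthogonal vectors in $\mathbb R^d$. This is impossible, so the exponent can be raised above $p_0$.

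**Proof Sketch of Theorem 1.** Lemmas 5(b) and 6 show that the excess $j(t)=(m(t)-k)_+$ satisfies $j(t)\le u_\zeta(t)+\delta^{p'}j(\delta t)$ for some $p'>p_0$. We iterate, stop the iteration with Lemma 5(a), and integrate with Lemma 4.

**Proof Sketch of Theorem 2.** As in Großwendt et al. (2019), each light point has its own heavy point, yet the light points merge only with each other. We place the heavy points on a self-similar set, so that coordinates are reused at geometrically separated scales.

## 4 CONCLUSION

Unlike complete linkage, Ward's method can lose a polynomial factor in $k$ in fixed dimension, and $\log_2(3/2)$ is the optimal exponent over all such dimensions. We do not determine the individual exponents $\alpha_d$, the base of their exponential convergence, or the smallest dimension with unbounded ratio. The proof of Lemma 6 uses compactness, so $\Gamma_d$ is not explicit, and Theorem 1 makes no claim when $d$ grows with $k$.

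## A PROOF OF MAIN RESULTS

Symbols introduced inside a proof are local to it.

### A.1 Proof of Lemma 1

In this proof, $c>0$ and the constants in $O(\cdot)$ are absolute. Put $\tau=c_07^{-d}$ and $\xi=c_116^{-d}$, where $c_0$ is a small absolute constant and $c_1$ is small in terms of $c_0$. Let $p=p_0+\xi$, $b=1+\xi$ and $\kappa=b/\xi$. Since $1/b+1/\kappa=1$,
$$\|u+v\|^2\le\kappa\|u\|^2+b\|v\|^2. \tag{5}$$

**Step 1: A regularized distance.** For a probability measure $\nu$ on $Z$ with mean $\bar\nu$, let $\operatorname{Var}\nu=\int\|z-\bar\nu\|^2d\nu$. Define
$$V(y)=\min_\nu\big\{\operatorname{Var}\nu+\kappa\|y-\bar\nu\|^2\big\},\qquad S(B)=w_BV(\mu_B),\qquad F(B)=S(B)^p .$$
This is a regularization of the type introduced by Lasry and Lions (1986). Since $\operatorname{dist}(y',Z)^2\le\operatorname{Var}\nu+\|y'-\bar\nu\|^2$, inequality (5) gives
$$\operatorname{dist}(y',Z)^2\le V(y)+b\|y-y'\|^2\qquad\text{for all }y,y'. \tag{6}$$
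Taking $y'=y$ in (6), and point masses in the definition of $V$, we obtain $P\le S\le\kappa P$.

Let $B$ have children $B_1,B_2$ with optimal measures $\nu_1,\nu_2$. Put $a=w_{B_1}/w_B$ and $e_i=\mu_{B_i}-\bar\nu_i$. Testing with $a\nu_1+(1-a)\nu_2$ yields
$$V(\mu_B)\le aV(\mu_{B_1})+(1-a)V(\mu_{B_2})+a(1-a)\big[\|\bar\nu_1-\bar\nu_2\|^2-\kappa\|e_1-e_2\|^2\big].$$
By (5), the bracket is at most $b\|\mu_{B_1}-\mu_{B_2}\|^2$. Label the children so that $S(B_1)\ge S(B_2)$. Using obstruction for the second inequality, we have
$$S(B)\le S(B_1)+S(B_2)+b\,h(B),\qquad h(B)\le S(B_2). \tag{7}$$

**Step 2: One merge.** Call an internal node $B$ *tight* if $S(B_1)\le(1+\tau)h(B)$ and $S(B)\ge(3-\tau)h(B)$. We claim that
$$F(B)-F(B_1)-F(B_2)\le\begin{cases}O(\xi)F(B)&\text{if $B$ is tight},\\-c\tau F(B_2)&\text{otherwise}.\end{cases} \tag{8}$$

Scale so that $S(B_2)=1$, and write $\sigma=S(B_1)\ge1$ and $h=h(B)\le1$. By (7), the left side of (8) is at most $f(\sigma)-1$, where $f(\sigma)=(\sigma+1+b)^p-\sigma^p$. The function $f$ is decreasing, $f(1)=1+O(\xi)$, and $f'\le-c$ on $[1,2]$. This proves (8) for tight nodes, and also whenever $\sigma\ge1+\tau/4$.

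It remains to treat a non-tight node with $\sigma<1+\tau/4$. Then either $h<\sigma/(1+\tau)\le1-\tau/2$ or $S(B)<3-\tau$. In both cases $S(B)\le3-\tau/4+\xi$. Hence $F(B)\le2-c\tau$, while $F(B_1)+F(B_2)\ge2$.

**Step 3: Tight nodes cannot fill $d+2$ levels.** Suppose that the nodes at depths $0,\dots,d+1$ below some node form a complete binary tree of tight nodes. Let $A_0$ be a child of that node. Measure depth from $A_0$, and scale so that $w_{A_0}=S(A_0)=1$.

By tightness, obstruction and (7), at depth $m\le d+1$ both $S$ and $P$ equal $(1+O(d\tau))3^{-m}$. At depth $m\le d$, the height equals $(1+O(d\tau))3^{-m-1}$.

Starting from $A_0$, follow the heavier child to obtain $A_0,\dots,A_{d+1}$. Write $w_m$ and $y_m$ for the weight and centroid of $A_m$, and put $D_m=\operatorname{dist}(y_m,Z)$. Then $w_m\ge w_{m-1}/2\ge2^{-m}$.

Fix $i\le m$, and let $B$ range over the descendants of $A_i$ at depth $m$. The sum $\sum_Bw_B\|\mu_B-y_i\|^2$ equals the sum of the heights at depths $i,\dots,m-1$ in the subtree of $A_i$. Therefore
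$$\sum_Bw_B\big(V(\mu_B)+b\|\mu_B-y_i\|^2-D_i^2\big)=\frac{2^{m-i}}{3^m}+\sum_{l=i}^{m-1}\frac{2^{l-i}}{3^{l+1}}-\frac1{3^i}+O(d\tau)=O(d\tau).$$
Every summand on the left is nonnegative by (6). The summand for $B=A_m$ thus gives
$$b\|y_m-y_i\|^2=D_i^2-D_m^2+O(d2^d\tau).$$

Put $v_m=y_m-y_{m-1}$ for $1\le m\le d+1$. For $l<m$,
$$2\langle v_l,v_m\rangle=\|y_m-y_{l-1}\|^2+\|y_{m-1}-y_l\|^2-\|y_m-y_l\|^2-\|y_{m-1}-y_{l-1}\|^2=O(d2^d\tau).$$
On the other hand, $D_m^2=(1+O(d\tau))3^{-m}/w_m$ and $w_{m-1}\le2w_m$ give $D_{m-1}^2-D_m^2\ge3^{-m-1}$. Hence $b\|v_m\|^2\ge3^{-d-2}-O(d2^d\tau)$.

Since $d^26^d\tau=O(c_0)$, the Gram matrix of $v_1,\dots,v_{d+1}$ is strictly diagonally dominant, and so nonsingular. This is impossible in $\mathbb R^d$.

**Step 4: Summation.** For a tight node $R$, let $T(R)$ be the sum of $F$ over the tight nodes reachable from $R$ by descending through tight nodes, including $R$. Put $n=d+2$ and $G=n2^{n+1}$. We show by induction from the leaves that $T(R)\le GF(R)$.

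The value of $F$ at a child of a tight node is at most $\big(\frac{1+\tau}{3-\tau}\big)^p\le\frac{1+2\tau}2$ times its value at the parent. By Step 3, at most $2^n-2$ nodes at depth $n$ below $R$ are reached through tight nodes. Also $(1+2\tau)^n\le1+2^{-n}$ for small $c_0$. Splitting $T(R)$ at depth $n$ gives
$$T(R)\le\big[2n+G(1-2^{1-n})(1+2^{-n})\big]F(R)\le GF(R).$$

Now sum (8) over all internal nodes. The left sides add up to $F(\mathrm{root})-\sum_{\rm leaves}F$. A maximal connected set of tight nodes with top node $R$ contributes at most $O(\xi G)F(R)$.

If $R$ has a parent $B$, then $B$ is not tight, and $S(R)\le4h(R)\le4h(B)\le4S(B_2)$. Each non-tight node is the parent of at most two such sets. Since $\xi G/\tau=O(c_1/c_0)$, its term $-c\tau F(B_2)$ absorbs their contributions. If $R$ is the root, the contribution is at most $F(\mathrm{root})/2$. We conclude that
$$P(\mathrm{root})^p\le F(\mathrm{root})\le2\sum_{\rm leaves}F\le2\kappa^p\sum_{\rm leaves}P^p.\qquad\square$$

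### A.2 Proof of Lemma 2

Normalize $A$ and put $q=3/2$. By Hölder's inequality, it suffices to prove $I:=\sum_{x\in A}w_x\|x\|^q\lesssim1$. For $0<s\le1$, let $B$ range over the clusters of $\mathcal P_s$ inside $A$, and define
$$G(s)=\sum_Bw_B\rho_s(B)^q=s^{3/4}\sum_Bw_B^{1/4}.$$

**Step 1: Bounding $I$ by $G$.** For all $y,v$,
$$\|y+v\|^q\le\|y\|^q+q\|y\|^{q-2}\langle y,v\rangle+6\|v\|^q,$$
where the middle term is zero at $y=0$. For $\|v\|<\|y\|$ this follows from concavity of $u\mapsto u^{q/2}$. Otherwise it follows by bounding each term by a multiple of $\|v\|^q$.

Consider a merge of cost $h$ of clusters with weights $w\le w'$. Let their centroids be displaced by $v,v'$ from the new centroid. Then $wv+w'v'=0$ and $w\|v\|^2\le h$, so $w'\|v'\|^q\le w\|v\|^q\le h^{3/4}w^{1/4}$.

The merge therefore decreases $\sum_Bw_B\|\mu_B\|^q$ by at most $12h^{3/4}w^{1/4}$. It decreases $\sum_Bw_B^{1/4}$ by at least $(2-2^{1/4})w^{1/4}\ge w^{1/4}/2$. Over all merges inside $A$, the first sum goes from $I$ to $0$. Writing $h^{3/4}=\frac34\int_0^hs^{-1/4}ds$, we obtain
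$$I\le18\int_0^1G(s)\,\frac{ds}s. \tag{9}$$

**Step 2: Bounding $G$ by $I$.** Fix $s$. Put $R=(I+G(s))^{1/q}$ and $y_B=\max\{R,\|\mu_B\|,\rho_B\}$. By Jensen's inequality, $\sum_Bw_By_B^q\le2R^q$. Grouping the $y_B$ dyadically and applying (3) gives $\sum_B\rho_B^dy_B^{-d-1/2}\lesssim R^{-1/2}$. With $\lambda=q/(d+2)$, the identity $s=w_B\rho_B^2$ implies
$$w_B\rho_B^q=s^\lambda\,(w_By_B^q)^{1-\lambda}\,(\rho_B^dy_B^{-d-1/2})^\lambda .$$
Hölder's inequality now yields $G(s)\lesssim s^\lambda R^{q-2\lambda}=s^\lambda(I+G(s))^{d/(d+2)}$.

If $G(s)\ge I$, this gives $G(s)\lesssim s^{q/2}\le s^\lambda$. Otherwise $G(s)\lesssim s^\lambda I^{d/(d+2)}$. By (9), $I\lesssim1+I^{d/(d+2)}$, and hence $I\lesssim1$. $\square$

### A.3 Proof of Lemma 3

Scale so that $t=w=1$. Suppose that $\mathbb B(z,r)$ contains weight at least $\theta$ from each of $A$ and $A'$.

**Step 1: Heavy subclusters near $z$.** Let $s\in[r^2,1]$ and $L=2M/\theta$. By Lemma 2 and Markov's inequality, each $B\in\mathcal P_s$ has at most a fraction $\theta/2$ of its weight outside $\mathbb B(\mu_B,L\rho_B)$. For $B\subseteq A$ we also have $r\le\rho_B$. Thus the clusters $B\subseteq A$ with $\|\mu_B-z\|\le(L+1)\rho_B$ have total weight at least $\theta/2$.

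By (3), each dyadic range of radii contains at most $(6(L+1))^d$ of these clusters. Their weights $s/\rho_B^2$ decrease geometrically across the ranges, so the heaviest carries a constant fraction of the total. There are therefore constants $\theta'\in(0,1)$ and $L'=(L+1)/\sqrt{\theta'}$, independent of $s$, such that some $B\in\mathcal P_s$ inside $A$ satisfies
$$w_B\ge\theta',\qquad\|\mu_B-z\|\le L'\sqrt s. \tag{10}$$
The same holds for $A'$.

**Step 2: A range of heights with little growth.** Put $\Lambda=16L'^2$, and take $r=\Lambda^{-N/2}$ for a large integer $N$. The sum of $w_B^2$ over the clusters of $\mathcal P_s$ inside $A\cup A'$ is nondecreasing in $s$ and at most $2$. For some $s=\Lambda^{-i}$ with $1\le i\le N$, it therefore grows by at most $2/N$ between $s$ and $\Lambda s$.

Take $B$ as in (10) for this $s$, and let $B^+\in\mathcal P_{\Lambda s}$ contain it. Then $2w_Bw_{B^+\setminus B}\le2/N$. Lemma 2 with $E=B^+\setminus B$ gives
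$$w_B\|\mu_B-\mu_{B^+}\|=\Big\|\sum_{x\in E}w_x(x-\mu_{B^+})\Big\|\le M(N\theta')^{-1/3}\sqrt{\Lambda s}.$$
For $N$ large in terms of $d$ and $\theta$, it follows that $\|\mu_{B^+}-z\|\le\sqrt{\Lambda s}/2$.

The same argument applies inside $A'$. We obtain two distinct clusters of $\mathcal P_{\Lambda s}$ whose centroids are at most $\sqrt{\Lambda s}$ apart and whose radii are at least $\sqrt{\Lambda s}$. This contradicts (2), so we may take $r_\theta=\Lambda^{-N/2}$. $\square$

### A.4 Proof of Lemma 4

We use a Whitney-type decomposition. For each $i\in\mathbb Z$, partition the input points with $\operatorname{dist}(x,C)\in[2^i,2^{i+1})$ by a grid of side $2^i$. For a resulting cell $Q$, put $r_Q=2^i$ and $e_Q=w_Qr_Q^2$. Then $\sum_Qe_Q\le\mathrm{OPT}_k$.

Let $A$ be $\zeta$-far from $C$. The set (4) has diameter at most $2\rho_A/\zeta$ and distance at least $\zeta\rho_A$ from $C$, so it meets a bounded number of cells. Assign $A$ to a cell $Q$ that contains the most weight of this set. Then $w_A\lesssim w_{A\cap Q}$, $\rho_A\lesssim r_Q$ and $\operatorname{dist}(\mu_A,Q)\lesssim r_Q$.

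Let $n_Q(t)$ be the number of clusters of $\mathcal P_t$ assigned to $Q$. These clusters satisfy $\sum w_A\lesssim w_Q$, and $\sum\rho_A^d\lesssim r_Q^d$ by (3). Hölder's inequality gives
$$n_Q(t)\,t^{d/(d+2)}=\sum_Aw_A^{d/(d+2)}(\rho_A^d)^{2/(d+2)}\lesssim e_Q^{d/(d+2)}.$$
Since $n_Q(t)$ is an integer, it vanishes once $t$ exceeds a constant times $e_Q$. Since $d/(d+2)<1$, we get $\int_0^\infty n_Q(t)\,dt\lesssim e_Q$. Summing over $Q$ proves the lemma. $\square$

### A.5 Proof of Lemma 5

**Part (a).** Suppose $A$ is not $\zeta$-far from $C$, and write $\rho=\rho_A$. Let $A_0$ consist of the points of $A$ within $\rho/\zeta$ of $\mu_A$ and within $\zeta\rho$ of $C$. By Lemma 2, $w_{A\setminus A_0}\le2M\zeta w_A$. Applying that lemma again with $E=A\setminus A_0$, we can fix $\zeta\le1/16$ so that $A_0\neq\emptyset$ and $\|\mu_{A_0}-\mu_A\|\le\rho/8$.

If $C\cap\mathbb B(\mu_A,2\rho/\zeta)$ has diameter less than $\rho/4$, then all of $A_0$ lies within $5\rho/16$ of one center. That center belongs to $\mathbb B(\mu_A,\rho/2)$. These balls are disjoint, so this case covers at most $k$ clusters.

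For the other clusters, order the centers $c_1,c_2,\dots$ by farthest-first traversal (Gonzalez, 1985), and let $r_i=\operatorname{dist}(c_i,\{c_1,\dots,c_{i-1}\})$. Every center is at distance less than $\rho/8$ from $\{c_i:r_i\ge\rho/8\}$. Two centers in $\mathbb B(\mu_A,2\rho/\zeta)$ that are at least $\rho/4$ apart thus have distinct representatives $c_i,c_j$ in this set, say with $i<j$. They satisfy
$$\rho/8\le r_j\le\|c_i-c_j\|\le5\rho/\zeta,\qquad\|\mu_A-c_j\|\le3\rho/\zeta .$$
By (3), each index $j$ arises in this way from a bounded number of clusters. This proves (a).

**Part (b).** In this part, all clusters considered are $\eta$-exposed. Let $E_A$ be the set (4) that witnesses exposure. We will choose a constant $r>0$ and points $z_A\in E_A$ such that:

1. $E_A\cap\mathbb B(z_A,r\rho_A)$ has weight $\gtrsim w_A$;
2. the balls $\mathbb B(z_A,2r\rho_A)$ are pairwise disjoint.

At most $k$ of these balls contain a center. By property 1, every other cluster is then $\zeta$-far from $C$ for a constant $\zeta$, as required.

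*Constants.* Put $L=1+1/\eta$ and $\epsilon=\eta/(2L)$. Call distinct $A,K$ *neighbors* if $\epsilon<\rho_K/\rho_A<1/\epsilon$ and $\|\mu_A-\mu_K\|\le L(\rho_A+\rho_K)$. By (3), each cluster has at most $J$ neighbors, for a constant $J\ge1$. Set
$$\theta=\frac{\eta\epsilon^2}{2J},\qquad r'=\min\{1,\epsilon r_\theta/3\},\qquad r=\frac{\epsilon r'}4 .$$

*Non-neighbors.* For any choice of $z_K\in E_K$, the ball of $K$ lies in $\mathbb B(\mu_K,L\rho_K)$. This settles the pairs with $\|\mu_A-\mu_K\|>L(\rho_A+\rho_K)$. If instead $\rho_K\le\epsilon\rho_A$, then $\mu_K\in Z_\eta(A)$, so $\|z_A-\mu_K\|\ge\eta\rho_A>L\rho_K+2r\rho_A$. The two balls are again disjoint.

*Neighbors.* For neighbors it suffices to ensure $\|z_A-z_K\|>r'\rho_A$, because $2r(\rho_A+\rho_K)\le r'\rho_A$. For each $A$ we specify a set $E'_A\subseteq E_A$ of weight at least $\eta w_A/(2J)$. We split it into a bounded number of pieces of diameter at most $r\rho_A$, and take $z_A$ in the heaviest piece. Property 1 then holds.

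Call $A$ *concentrated* if some ball of radius $r'\rho_A$ contains weight at least $\eta w_A/(2J)$ of $E_A$. In that case let $E'_A$ be this part of $E_A$. Suppose two concentrated neighbors had $\|z_A-z_K\|\le r'\rho_A$. Put $w=\max\{w_A,w_K\}$ and $\rho=\sqrt{t/w}$. Both $E'_A$ and $E'_K$ would have weight at least $\theta w$ and lie in $\mathbb B(z_A,3r'\rho/\epsilon)$. This contradicts Lemma 3.

Finally, process the remaining clusters one at a time. Obtain $E'_A$ from $E_A$ by deleting $\mathbb B(z_K,r'\rho_A)$ for each neighbor $K$ whose point has already been chosen. Since $A$ is not concentrated, weight at least $\eta w_A/2$ remains. This establishes property 2. $\square$

### A.6 Proof of Lemma 6

Let $\Gamma$ be the constant in Lemma 1, and put $c_d=\Gamma^{-1}(9M^2)^{-p}$. Suppose the lemma fails for some $\delta$. Then there are $\eta_n\to0$ and a sequence of inputs, each with a normalized cluster $A$ that is not $\eta_n$-exposed and consists of $N<c_d\delta^{-p}$ clusters of $\mathcal P_\delta$. Write $Z_n=Z_{\eta_n}(A)$.

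**Step 1: A limiting tree.** The merges that form $A$ from these $N$ clusters define a merge tree with heights in $(\delta,1]$. Pass to a subsequence along which $N$ and the shape of the tree are fixed and all node weights converge. Call a node *heavy* if its limiting weight is positive.

Lemma 2 gives $w_B\|\mu_B\|\le Mw_B^{1/3}$ for every node. So the centroids of heavy nodes are bounded, and we may assume that they converge. For all other nodes, $w_B\mu_B\to0$. In particular, a node with exactly one heavy child has the same limiting weight and centroid as that child.

Delete the nodes that are not heavy and suppress the nodes left with one child. The limits form a merge tree with at most $N$ leaves and heights in $[\delta,1]$. Its root has weight $1$ and centroid $0$.

**Step 2: Obstacles near the leaves.** Let $B$ be a heavy leaf. By Lemma 2, at least half of its weight lies within $2M\rho_\delta(B)$ of $\mu_B$. Along the sequence, this half stays in a bounded region and its weight stays bounded away from zero.

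If $\operatorname{dist}(\mu_B,Z_n)>3M\rho_\delta(B)$, then this half is at distance at least $\sqrt\delta$ from $Z_n$. For large $n$, that would make $A$ $\eta_n$-exposed. So for large $n$ there is a point of $Z_n$ within $3M\rho_\delta(B)$ of $\mu_B$.

Choose one such point for each heavy leaf, pass to convergent subsequences, and let $Z$ be the set of limits. With respect to $Z$, every leaf of the limiting tree has $P\le9M^2\delta$. By (2), all points of $Z_n$ have norm at least $1$, so $P(\mathrm{root})\ge1$.

**Step 3: The tree is obstructed.** Consider a merge of cost $h$ inside $A$, with $B$ as one of the two merged clusters, and let $\mu_K\in Z_n$. At the time of this merge, $K$ is a union of current clusters, all disjoint from $A$. By Lemma 2 and Jensen's inequality, one of them, $K'$, satisfies $\|\mu_{K'}-\mu_K\|\le M\eta_n$. The greedy rule gives
$$h\le\Delta(B,K')\le w_B\big(\|\mu_B-\mu_K\|+M\eta_n\big)^2 .$$
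Hence the limiting tree is obstructed by $Z$. Lemma 1 now gives $1\le\Gamma N(9M^2\delta)^p$, that is, $N\ge c_d\delta^{-p}$. This is a contradiction. $\square$

### A.7 Proof of Theorem 1

Put $p'=(p+p_0)/2$. Fix $\delta=\delta(d)$ so small that $c_d\delta^{-p}-1\ge\delta^{-p'}$. Take $\eta$ from Lemma 6, take $\zeta$ small enough for both parts of Lemma 5, and write $u=u_\zeta$.

Let $j(t)=(m(t)-k)_+$, and let $n(t)$ be the number of clusters of $\mathcal P_t$ that are not $\eta$-exposed. Lemma 5(b) gives $j(t)\le u(t)+n(t)$. Lemma 6 gives $\delta^{-p'}n(t)\le m(\delta t)-m(t)$, and the right side is at most $j(\delta t)$ whenever $j(t)>0$. Therefore, for all $t$,
$$j(t)\le u(t)+\delta^{p'}j(\delta t).$$
Iterating $N$ times and applying Lemma 5(a) at height $\delta^Nt$, we get
$$j(t)\le\delta^{p'N}Dk+\sum_{i=0}^N\delta^{p'i}u(\delta^it).$$

Choose the least $N\ge0$ with $\delta^{p'N}Dk\le(\ell+1)/2$. Then $\delta^{-p'N}\lesssim k/(\ell+1)$. Since $j(t)$ is an integer, $(j(t)-\ell)_+\le2\big(j(t)-\frac{\ell+1}2\big)_+$. By (1) and Lemma 4,
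$$W_{k+\ell}\le2\sum_{i=0}^N\delta^{-(1-p')i}\int_0^\infty u(t)\,dt\lesssim\delta^{-(1-p')N}\,\mathrm{OPT}_k\lesssim\Big(\frac k{\ell+1}\Big)^{1/p'-1}\mathrm{OPT}_k .$$
Finally, $1/p'-1\le\alpha-(p'-p_0)=\alpha-\frac{c_1}216^{-d}$. $\square$

### A.8 Proof of Theorem 2

We work in $\mathbb C^q=\mathbb R^{2q}$ with $q\ge2$, and pad with zero coordinates when $d>2q$.

**Step 1: Parameters.** For $\beta>0$ and $0<\gamma<\beta^2<1$, define
$$\theta=\gamma^{q/2},\qquad r=\sqrt{1+\beta^2},\qquad R=\frac r{1-\theta},\qquad\Sigma=\gamma+\dots+\gamma^{q-1},$$
$$g_0=\sqrt{(r-\theta\beta)^2+\theta^2}-\theta^2R,\qquad g_1=\beta-\theta R .$$
We will obtain the exponent $a=\log_4(1/\gamma)$ whenever
$$g_0>0,\qquad g_1>\max\{\gamma,\sqrt{\gamma/2}\},\qquad g_0^2(\Sigma+\theta^2)>2\beta^2,\qquad g_1^2+g_0^2\Sigma>2. \tag{11}$$

For $q=6$, take $\gamma=0.58$ and $\beta^2=0.85$. Then $\theta=0.195112$, $g_0>1.1319$, $g_1>0.5922$, $\Sigma>1.2903$ and $\Sigma+\theta^2>1.3283$. The left sides of the last two conditions exceed $1.701$ and $2.003$, respectively. So (11) holds, with $a>0.39$.

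For large $q$, take $\beta^2=2/3$ and $\gamma=4/9+\epsilon$, where $\epsilon=\Lambda(2/3)^q$ and $\Lambda$ is a large absolute constant. Once $q$ is large in terms of $\Lambda$, we have $\theta\le2(2/3)^q$ and, with absolute implied constants,
$$g_0^2=\tfrac53-O(\theta),\qquad g_1^2=\tfrac23-O(\theta),\qquad\Sigma\ge\tfrac45+3\epsilon-O(\theta^2).$$
Thus $g_0^2\Sigma\ge\frac43+5\epsilon-O(\theta)$, and (11) holds. Here $a=\alpha-O((2/3)^q)$.

We use the second choice with $q=\lfloor d/2\rfloor$ for all sufficiently large $d$, and the first choice for the remaining $d\ge12$.

**Step 2: A self-similar set.** Let $Q=\{\pm1\pm i\beta\}$. For $c\in Q$, the map $f_c(z)=c+\theta(ic/r)z$ has ratio $\theta$ and sends the disc $U=\{|z|\le R\}$ into itself. Let $K\subseteq U$ be the nonempty compact set with $K=\bigcup_cf_c(K)$ (Hutchinson, 1981). Then
$$\operatorname{dist}(0,K)\ge g_0,\qquad\operatorname{dist}(\pm1,K)\ge g_1,\qquad\operatorname{dist}(c,K)\ge\theta g_0\quad(c\in Q). \tag{12}$$

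For the first bound, $K$ is covered by discs of radius $\theta^2R$ around the points $f_c(c')$, whose moduli are $\sqrt{(r\pm\theta\beta)^2+\theta^2}$. For the second, $K$ is covered by discs of radius $\theta R$ around the points of $Q$. For the third, $f_c(K)$ is at distance at least $\theta g_0$ from $c$, and the other three pieces are at distance at least $2\beta-\theta R>\theta R\ge\theta g_0$.

Define similarities of $\mathbb C^q$ with ratio $\sqrt\gamma$ by
$$T_c(z_1,\dots,z_q)=\big(c+\sqrt\gamma\,(ic/r)z_q,\ \sqrt\gamma\,z_1,\ \dots,\ \sqrt\gamma\,z_{q-1}\big).$$
For $E\subseteq\mathbb C$, put $E^*=E\times\gamma^{1/2}E\times\dots\times\gamma^{(q-1)/2}E$. Then $K^*=\bigcup_cT_c(K^*)$ and $T_c(U^*)\subseteq U^*$. The first coordinates show that the four sets $T_c(U^*)$ are at mutual distance at least $2g_1$. For a word $u\in Q^n$, write $T_u=T_{u_1}\circ\dots\circ T_{u_n}$, and let $e=(1,0,\dots,0)$.

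**Step 3: Two distance estimates.** Let $u\in Q^n$ and $z,z'\in Q\cup\{\pm1\}$. We claim that
$$\|T_u(ze)-T_{u'}(z'e)\|>2\gamma^{n/2}\qquad\text{for all }u'\in Q^n\setminus\{u\}, \tag{13}$$
$$\operatorname{dist}(T_u(ze),K^*)^2>\begin{cases}2\beta^2\gamma^n&\text{if }z\in Q,\\2\gamma^n&\text{if }z=\pm1.\end{cases} \tag{14}$$

The first coordinate of $T_c(ze)$ is $c$. So if $u$ and $u'$ first differ at position $n$, the distance in (13) is at least $2\beta\gamma^{(n-1)/2}$. If they differ earlier, it is at least $2g_1\gamma^{(n-2)/2}$. Both bounds exceed $2\gamma^{n/2}$.

For (14), write $K^*=\bigcup_{u'\in Q^n}T_{u'}(K^*)$. Each piece with $u'\ne u$ is at squared distance at least $4g_1^2\gamma^{n-1}>2\gamma^n$. The squared distance to $T_u(K^*)$ equals
$$\gamma^n\big(\operatorname{dist}(z,K)^2+\Sigma\operatorname{dist}(0,K)^2\big),$$
and (11) and (12) complete the claim.

**Step 4: The input and the run.** Choose $L\ge1$ with $4^L\le k<4^{L+1}$, and fix $z_0\in K^*$. For each $u\in Q^L$, place a light point of weight $1$ at $T_u(0)$ and a heavy point of large integer weight $H$ at $T_u(z_0)\in K^*$. Add $k-4^L$ points of weight $1$, very far from each other and from the rest. Using the heavy and the added points as centers shows that
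$$0<\mathrm{OPT}_k\le4^L\gamma^L\|z_0\|^2\lesssim4^L\gamma^L .$$

We claim that Ward's method performs two phases for each $n=L-1,\dots,0$:

1. At the start, the light clusters have equal weights and centroids $T_u(ce)$, for $u\in Q^n$ and $c\in Q$. The first phase merges $T_u(ce)$ with $T_u(\bar ce)$, producing the centroids $T_u(\pm e)$.
2. The second phase merges $T_u(e)$ with $T_u(-e)$, producing $T_u(0)$.

Since $T_c(0)=ce$, the input has the required form for $n=L-1$, and each second phase produces the required form for the next value of $n$.

Let $w$ be the common weight of the light clusters at the start of a phase. The designated pairs cost $2w\beta^2\gamma^n$ in the first phase and $2w\gamma^n$ in the second. Every other light pair costs strictly more, by (13) and $\beta<1$. As $H\to\infty$, the cost of joining a heavy point tends to $w$ times the squared distance to it, which is strictly larger by (14). The cost of merging two heavy points tends to infinity.

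So for large $H$, the designated pairs are exactly the cheapest pairs at the start of each phase. By Fact 1, merging one of them creates only pairs of strictly larger cost. This proves the claim under every tie-breaking rule.

**Step 5: The ratio.** The second phase for $n$ consists of $4^n$ merges of cost $4^{L-n}\gamma^n$ each, and it leaves $k+4^n$ clusters. Therefore
$$W_{k+4^n}\ge4^L\gamma^n\gtrsim(4^{L-n})^a\,\mathrm{OPT}_k .$$
Given $\ell\le k/16$, take the least $n\ge0$ with $4^n\ge\ell$. Then $n\le L-1$, $W_{k+\ell}\ge W_{k+4^n}$ and $4^{L-n}\ge k/(16(\ell+1))$. This gives the stated bound.

To remove the weights, replace each heavy point by $H$ distinct points in a sufficiently small ball, keeping its centroid. Ward's method first reassembles these groups and then proceeds as above. The upper bound on $\mathrm{OPT}_k$ increases by an arbitrarily small amount. $\square$
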